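# A Sharp Headway Law for Pairs and Networks of Connected Automated Vehicles among Identical String Unstable Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much headway connected automated vehicles (CAVs) need to keep single-lane mixed traffic free of growing waves. The CAVs may be placed arbitrarily, and consecutive CAVs may form communicating groups. The human drivers are identical, known and noise-free, and follow a delayed optimal velocity model that is plant stable but string unstable at low frequencies. Perturbations come from the lead vehicle. One law governs the answer: each driver outside the groups costs $c$ seconds of time gap, where $c$ is an explicit integral of the driver's gain, while each driver enclosed by a group returns its own time gap to the traffic behind.

For linearized traffic, and linear controllers that do not amplify the perturbation entering their group, this law plus one input delay per group describes the feasible time gaps exactly, up to the boundary. It yields the critical penetration for non-connected vehicles, pairs and networks. For a piecewise linear range policy and sensors of finite accuracy, the same law gives the least average headway over all causal nonlinear controllers that avoid collisions and saturation, with an error of order $\sqrt p$ at penetration $p$.

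## I. Introduction

Human drivers often amplify the speed fluctuations of the vehicle ahead, and experiments show that an automated vehicle can damp the resulting waves [2]. The penetration needed for this has been bounded for non-connected controllers with a few tunable gains [3]–[5]. The allocation of time gaps on a ring has been optimized for given car-following models [6].

Vehicle-to-everything (V2X) connectivity adds further options. It shortens the usable time gap in automated platoons [7], and it lets a CAV respond to distant vehicles ahead [8] or behind [9]. Guo, Orosz and Molnar [1] combined both directions in *pairs of CAVs* that enclose human-driven vehicles (HVs). Safety filters for such pairs followed in [10].

The charts in [1] display a trade-off between penetration and traffic compactness. The simulations there become string stable at about 10% penetration with pairs and 30% without connectivity. These findings concern one control law. They leave open which part of the trade-off is unavoidable, how much connectivity is worth, and whether larger networks would do much better than pairs.

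Limits that hold for whole classes of controllers are known for automated platoons. Bode-type integrals were used in [11] and [12]. The latter allows time gaps and two-way communication of limited range, and it is the closest precedent for our linear necessary condition. An impossibility result for nonlinear controllers appears in [13]. To our knowledge, matching necessary and sufficient conditions have not been obtained for partially connected mixed traffic.

### A. Concept, Contributions and Scope

Consider identical drivers with link transfer function $H$ and range policy gradient $\kappa$, and define

$$
c=\frac{2}{\pi}\int_0^\infty\frac{\max\{\log|H(\mathrm j\omega)|,0\}}{\omega^2}\,\mathrm d\omega,\qquad \Theta=\frac1\kappa+c. \tag{1}
$$

A slowdown moves upstream through the HVs at $1/\kappa$ seconds per vehicle. We show that a detectable signal, carried by the motion of a long chain of HVs, needs $\Theta$ seconds per vehicle unless it drives them into saturation. The warning therefore falls behind the slowdown, and the CAVs must cover the difference with headway. A V2X link lets the warning skip the enclosed drivers.

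For the driver model of Section II, this leads to the following contributions.

- The time gaps that permit string stability are characterized, up to the boundary, over all linear designs in which no CAV amplifies the perturbation entering its group (Theorem 1).
- With a piecewise linear range policy and bounded sensor errors, the same law is proved necessary and sufficient over all causal controllers, up to $O(\sqrt p)$ per vehicle (Theorem 2).
- For random placement, the critical penetration of such linear designs is obtained from an explicit formula (Corollary 1). With the parameters of [1] it evaluates to 11.3% without connectivity, 5.1% with pairs and 4.6% with networks.

The necessary conditions allow instantaneous two-way communication within groups. The controllers that attain them communicate only from front to back.

Two ideas have precedents in other fields. Noise is known to limit the signal speed in unstable optical media [14], and signaling through the plant goes back to [15].

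Section II states the problem, Section III proves the two theorems, and Section IV applies them. Section V concludes. Three lemmas are proved in the Appendix.

## II. Control Problem for Groups of Connected Automated Vehicles

A lead vehicle is followed by $m$ CAVs, numbered $k=1,\dots,m$ from the front. CAV $k$ and the $N_k\ge0$ HVs directly behind it form *segment* $k$. The fleet has $n=m+\sum_kN_k$ vehicles and penetration $p=m/n$.

The CAVs are partitioned into *groups* of consecutive CAVs. A group of one is a non-connected vehicle, and a group of two is a pair. The vehicle directly ahead of a group is its *input vehicle*. Segment $k$ is *enclosed* if CAVs $k$ and $k+1$ belong to the same group, and *open* otherwise.

### A. Dynamics and Information of Connected Automated Vehicles

As in [1], the headway $h$ and speed $v$ of a CAV obey

$$
\dot h(t)=v_{\rm pred}(t)-v(t),\qquad \dot v(t)=\operatorname{sat}\big(u(t-\sigma)\big). \tag{2}
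$$

Here $v_{\rm pred}$ is the speed of the preceding vehicle, $\sigma>0$ is the delay, and $\operatorname{sat}$ clips to $[-a_{\min},a_{\max}]$.

For $t\le0$ the fleet is in equilibrium at speed $v^*$, with headway $h_k^*$ for CAV $k$ and $h_{\rm h}^*$ for the HVs. Deviations of position, speed and headway from equilibrium are denoted by $y$, $\tilde v$ and $\tilde h$. All quantities are treated as numbers in SI units.

Each CAV knows the time and its own position and speed. It measures its headway and $v_{\rm pred}$. The members of a group share these data instantly, and different groups exchange no messages.

A *controller* is any causal map from the data of a group to its inputs that returns zero as long as all these data have had their equilibrium values. It may depend on the driver model and on the layout of the whole fleet.

### B. Human Driver Model

The HVs obey (2) with a delay $\tau>0$ in place of $\sigma$, and with

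$$
u=\alpha\big(V(h)-v\big)+\beta(v_{\rm pred}-v). \tag{3}
$$

Let $\kappa=V'(h_{\rm h}^*)$, $\xi=\alpha\kappa$ and $\eta=\alpha+\beta$. Let $\Omega>0$ solve $\Omega^4=\eta^2\Omega^2+\xi^2$. Throughout the paper we assume that $\alpha,\beta,\kappa>0$ and

$$
\Omega\tau<\arctan(\eta\Omega/\xi),\qquad \alpha+2\beta<2\kappa. \tag{4}
$$

The first inequality is the phase margin condition for plant stability. The second means string instability at low frequencies. The drivers of [1] satisfy both.

## III. Stability Analysis

Below, $C$ denotes constants that may depend on the model parameters, but not on the size, placement or grouping of the fleet. We write $\|\cdot\|$ for the supremum norm, over time for signals and over $\operatorname{Re}s>0$ for transfer functions.

### A. Linearized Dynamics

The link transfer function of an HV is

$$
H(s)=\frac{\beta s+\xi}{s^2e^{s\tau}+\eta s+\xi},\qquad H(0)=1,\quad H'(0)=-\frac1\kappa .
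$$

Our main tool is the minimum phase filter that removes exactly the amplification of one driver:

$$
F(s)=\exp\left(-\frac1\pi\int_{-\infty}^{\infty}\frac{\max\{\log|H(\mathrm j\omega)|,0\}}{s-\mathrm j\omega}\,\mathrm d\omega\right). \tag{5}
$$

**Lemma 1.**

(i) The function $(1+s)e^{s\tau}H(s)$, its reciprocal, and $H'/H$ are bounded and analytic on $\operatorname{Re}s\ge0$.

(ii) There is $\omega_c>0$ such that $|H(\mathrm j\omega)|>1$ for $0<\omega<\omega_c$ and $|H(\mathrm j\omega)|<1$ for $\omega>\omega_c$. The crossing is transversal.

(iii) On $\operatorname{Re}s\ge0$ the filter $F$ is continuous and satisfies $1/\|H\|\le|F|\le1$. On the imaginary axis $|F|=1/\max\{1,|H|\}$, and $\log F(\mathrm j\omega)$ is locally absolutely continuous with square integrable derivative. Moreover, $F$ is analytic at $0$, with $F(0)=1$ and $F'(0)=-c$.

(iv) There is $x_0>0$ such that, for $0<x\le x_0$ and all real $\nu$,

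$$
|(FH)(x+\mathrm j\nu)|\le e^{-\Theta x+Cx^3}. \tag{6}
$$

The layout of the fleet enters through the number $g_k$ of groups represented among CAVs $1,\dots,k$, and through

$$
A_k=N_k+\sum_{\substack{l<k\\ l\text{ open}}}N_l,\qquad B_k=\sum_{\substack{l<k\\ l\text{ enclosed}}}N_l,\qquad D_k=cA_k-\frac{B_k}{\kappa}. \tag{7}
$$

To reach the end of segment $k$, information must pass through $A_k$ drivers and can skip $B_k$ drivers.

### B. String Stability under Linear Control

In this subsection the dynamics are linearized and the measurements are exact. A *linear design* consists of linear time-invariant controllers, possibly of infinite order, that make the closed loop input-output stable. Its speed-to-speed transfer functions are assumed analytic at $s=0$, with every vehicle tracking a constant lead speed.

The *time gap* $\theta_k$ is the static gain from the lead speed to the headway of CAV $k$. For the controllers of [1], it is the reciprocal of the range policy gradient.

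Let $T_k$ be the closed-loop transfer function from the speed of the input vehicle of its group to the speed of CAV $k$. By causality, $e^{s\sigma}T_k$ is bounded and analytic, with the same norm as $T_k$. Let $G_k$ be the transfer function from the lead speed to the speed of the last vehicle of segment $k$.

We call a design *string stable* if $\|T_k\|\le1$ for all $k$ and the gain from the lead speed to the speed of every vehicle is at most one.

For $r\ge0$, define $c_r$ by (1) with $\log|H|-r$ in place of $\log|H|$. Then $c_r\uparrow c$ as $r\downarrow0$.

**Theorem 1.**

(a) Every string stable linear design satisfies

$$
\sum_{l\le k}\theta_l\ \ge\ \sigma g_k+D_k\quad\text{for all }k,\qquad \theta_k\ge\sigma\quad\text{if CAV }k\text{ is first in its group}. \tag{8}
$$

More generally, fix $k$ and $r\ge0$. Assume only that $\|G_k\|\le e^{rA_k}$, and that $\|T_l\|\le1$ for $l=k$ and for the last CAV $l$ of each earlier group. Then

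$$
\sum_{l\le k}\theta_l\ \ge\ \sigma g_k+D_k-(c-c_r)A_k. \tag{9}
$$

(b) If $\theta_1,\dots,\theta_m\ge0$ satisfy all inequalities in (8) strictly, they are the time gaps of a string stable linear design that communicates only from front to back.

*Proof.* (a) A group is influenced by the traffic ahead only through its input vehicle, and not at all by later groups. Hence

$$
G_k=e^{-s\sigma g_k}\,S\,H^{A_k},
$$

where $S$ is a product of $g_k$ factors $e^{s\sigma}T_l$. In particular $\|S\|\le1$ and $S(0)=1$.

Together with the bound on $G_k$, this gives $\log|S|\le-A_k\max\{\log|H|-r,0\}$ on the imaginary axis. Every bounded analytic function satisfies the Poisson inequality [16]

$$
\log|S(x)|\le\frac x\pi\int_{-\infty}^\infty\frac{\log|S(\mathrm j\omega)|}{x^2+\omega^2}\,\mathrm d\omega,\qquad x>0 .
$$

Dividing by $-x$ and letting $x\downarrow0$ yields $-S'(0)\ge c_rA_k$.

The sum of all headways up to the end of segment $k$ has transfer function $(1-G_k)/s$. Evaluating it at zero gives

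$$
\sum_{l\le k}\theta_l+\frac{A_k+B_k}\kappa=-G_k'(0)=\sigma g_k-S'(0)+\frac{A_k}\kappa .
$$

This proves (9), and $r=0$ gives the first part of (8). For the first CAV of a group, $\theta_k=-T_k'(0)$. The bound $|T_k(x)|\le e^{-\sigma x}$ then gives $\theta_k\ge\sigma$.

(b) Choose $\lambda>0$ so that (8) still holds with $\sigma+\lambda$ in place of $\sigma$. For CAV $k$ in a group whose first CAV is $k_0$, set

$$
T_k(s)=\frac{e^{-s\sigma}F(s)^{\gamma_k}}{1+\lambda s},\qquad c\gamma_k=\sum_{l=k_0}^k\theta_l+\sum_{l=k_0}^{k-1}\frac{N_l}\kappa-\sigma-\lambda\ \ge0. \tag{10}
$$

Then $\|T_k\|\le1$ and $-T_k'(0)=\sigma+\lambda+c\gamma_k$, so the time gaps are the prescribed ones.

The transfer function from the lead to any vehicle of segment $k$ is $F^{\Gamma_k}H^{a}$ times a factor of norm one. Here $0\le a\le A_k$, and $\Gamma_k$ is $\gamma_k$ plus the exponents of the last CAVs of the earlier groups. Summing (10) gives

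$$
c(\Gamma_k-A_k)=\sum_{l\le k}\theta_l-(\sigma+\lambda)g_k-D_k. \tag{11}
$$

This is nonnegative, so the gain is at most one by Lemma 1(iii).

It remains to realize (10) by feedback. With the subscript "in" for the input vehicle, let

$$
e_k=\frac{T_k-1}{s}\,\tilde v_{\rm in}+y_{\rm in}-y_k,\qquad u_k=\frac{sF^{\gamma_k}}{1+\lambda s}\,\tilde v_{\rm in}+2b\,\dot e_k+b^2e_k .
$$

Both filters are bounded and analytic. The law uses only the data of CAVs $k_0$ and $k$. Since $e_k=T_ky_{\rm in}-y_k$, we obtain

$$
\ddot e_k(t)=-2b\,\dot e_k(t-\sigma)-b^2e_k(t-\sigma).
$$

This equation is exponentially stable for small $b>0$. The fleet is therefore a cascade of stable systems with the transfer functions (10). ∎

### C. Safety and Smoothness under Arbitrary Control

A nonlinear controller is not subject to the Poisson inequality, and it may amplify small signals deliberately. We now show that it still cannot beat the law (7) to leading order.

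We use the nonlinear model (2), (3) with the piecewise linear range policy

$$
V(h)=\min\big\{\max\{\kappa(h-h_{\rm st}),0\},\,v_{\max}\big\},
$$

where $h_{\rm st}>0$, as for the HVs in [10]. The lead vehicle may perform any motion within the acceleration limits that has $|\tilde v_{\rm lead}|\le\delta$. The measurements of $h$ and $v_{\rm pred}$ carry arbitrary errors of size at most $\varepsilon$. We assume

$$
\delta,\varepsilon>0,\qquad \delta+5\varepsilon\le\min\{v^*,\,v_{\max}-v^*\}, \tag{12}
$$

and count $\delta$ and $\varepsilon$ among the model parameters.

A *collision* is a negative headway. A segment is *saturated* if at some time one of the following happens:

- one of its vehicles has a speed outside $[0,v_{\max}]$;
- one of its HVs leaves the linear part of $V$;
- one of its HVs commands an acceleration beyond the limits.

In an unsaturated segment, the $i$-th HV satisfies $\tilde v_i=H^i\tilde v_0$ exactly, where index $0$ denotes the CAV.

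Let $\bar h_{\min}$ be the infimum of the average equilibrium headway over all choices of $h_k^*$ and of controllers that avoid collisions and saturated segments, for all lead motions and errors.

**Theorem 2.** In this setting, uniformly over all placements and groupings,

$$
\boxed{\ \left|\,\bar h_{\min}-h_{\rm h}^*-\frac\delta n\max_kD_k\right|\le C\sqrt p\ } \tag{13}
$$

More precisely, the following statements hold.

(a) Let the lead vehicle reach the speed $v^*-\delta$ in finite time and keep it, and put $z_0=\int_0^\infty(\tilde v_{\rm lead}+\delta)\,\mathrm dt$. For any controllers there are measurement errors under which either a collision occurs or, for all $k$,

$$
\sum_{l\le k}h_l^*\ \ge\ \delta D_k-(h_{\rm h}^*+\delta c)\,n_{\rm sat}-z_0-C\sqrt{mn}. \tag{14}
$$

Here $n_{\rm sat}$ is the number of HVs in saturated segments.

(b) Let $\theta_k\ge0$ satisfy $\sum_{l\le k}\theta_l\ge D_k$ for all $k$. Then there are headways $h_k^*\ge\delta\theta_k$ with $\sum_k(h_k^*-\delta\theta_k)\le C\sqrt{mn}$, and controllers with the following property. For all lead motions and errors, no segment saturates, all headways are at least $h_{\rm st}$, and all speeds stay within $\delta+5\varepsilon$ of $v^*$.

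The proof uses two lemmas. The first says that, after filtering by $F^N$ and smoothing, $N$ unstable drivers act as a pure delay, like the ideal drivers of Newell [17]. Fix a smooth probability density $\varphi$ supported in $[0,1]$, with Laplace transform $\Phi$.

**Lemma 2.** Let $0\le i\le N$ and $L\ge\sqrt{N+1}$. For a bounded signal $w$ that vanishes for $t<0$, put

$$
\bar w=\Phi(Ls)w,\qquad \zeta=F^NH^i\bar w,\qquad e(t)=\zeta(t)-\bar w(t-cN-i/\kappa).
$$

Then

$$
\|e\|\le\frac{CN}{L^2}\|w\|,\qquad \sup_t\left|\int_0^te\right|\le\frac{CN}{L}\|w\|,\qquad \|\dot\zeta\|\le\frac CL\|w\|. \tag{15}
$$

Moreover, every unsaturated segment with $N$ HVs satisfies

$$
|y_N(t)-y_0(t-N/\kappa)|\le C\sqrt N\quad\text{for all }t. \tag{16}
$$

The second lemma is the speed limit for signals.

**Lemma 3.** If a segment with $N$ HVs is unsaturated and its CAV is in equilibrium until time $t_0$, then

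$$
|y_N(t)|\le\varepsilon\quad\text{and}\quad|\tilde v_N(t)|\le\varepsilon\qquad\text{for }t\le t_0+\Theta N-C\sqrt N .
$$

*Proof of Theorem 2(a).* We choose the errors group by group, starting at the front. The *detection time* of a group is the infimum of the times at which its input vehicle has $|y|>\varepsilon$ or $|\tilde v|>\varepsilon$. It depends only on the traffic ahead of the group.

Before that time, give the first CAV of the group the errors $-y_{\rm in}$ and $-\tilde v_{\rm in}$. Set all other errors to zero. While the group is in equilibrium, it then reads equilibrium values and commands zero. Stepping forward in intervals of length $\sigma$ shows that the group and its segments stay in equilibrium until the detection time.

Fix $k$, and let $A'$ and $B'$ be the sums $A_k$ and $B_k$ with saturated segments omitted. The first detection time is nonnegative. By Lemma 3, it increases by at least $\Theta N_l-C\sqrt{N_l}$ across an unsaturated open segment $l$. Across a saturated open segment it does not decrease.

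Apply the same reasoning to segment $k$, and use $\sum_l\sqrt{N_l}\le\sqrt{mn}$. The last vehicle of segment $k$ then has $|y|\le\varepsilon$ up to time $\Theta A'-C\sqrt{mn}$.

For each vehicle define $z=\sup_{t\in\mathbb R}\,(y(t)+\delta t)$. The lead vehicle has $z=z_0$. For the last vehicle of segment $k$ we have just shown that

$$
z\ge\delta\Theta A'-C\sqrt{mn}. \tag{17}
$$

Suppose that no collision occurs. Then $z$ increases by at most the equilibrium headway from any vehicle to its follower. Across the HVs of an unsaturated segment $l$, estimate (16) gives the bound $\delta N_l/\kappa+C\sqrt{N_l}$ on the increase. Therefore

$$
z\le z_0+\sum_{l\le k}h_l^*+\frac{\delta(A'+B')}\kappa+h_{\rm h}^*n_{\rm sat}+C\sqrt{mn}. \tag{18}
$$

Finally, $\Theta A'-(A'+B')/\kappa=cA'-B'/\kappa\ge D_k-c\,n_{\rm sat}$. Combining this with (17) and (18) proves (14). ∎

*Proof of Theorem 2(b).* The first CAV converts the lead motion into a digital plan, which every CAV executes with a suitable delay. The plan travels by radio inside groups and by small speed pulses between them.

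Let $L_k=K\sqrt{N_k+1}$, with a constant $K\ge1$ chosen below, and let $\Lambda=2\max_kL_k$.

*Step 1: the plan.* For $q=0,1,\dots$ let $w(t)=\delta b_q$ on $[q\Lambda,(q+1)\Lambda)$, with symbols $b_q\in\{-1,0,1\}$. Let $w=0$ for $t<0$ and $W(t)=\int_0^tw$.

At time $q\Lambda$, CAV 1 measures $y_{\rm lead}(q\Lambda)-W(q\Lambda)$ with error at most $\varepsilon$. It sets $b_q$ to the sign of the result if its modulus exceeds $\delta\Lambda+\varepsilon$, and to zero otherwise.

We claim that $|y_{\rm lead}(q\Lambda)-W((q+1)\Lambda)|\le\delta\Lambda+2\varepsilon$. By induction, the true difference at time $q\Lambda$ has modulus at most $2\delta\Lambda+2\varepsilon$. If $b_q=0$, this modulus is at most $\delta\Lambda+2\varepsilon$. Otherwise it exceeds $\delta\Lambda$, the sign is correct, and the update reduces it by $\delta\Lambda$. This proves the claim. Since $W$ and $y_{\rm lead}$ are $\delta$-Lipschitz,

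$$
\|W-y_{\rm lead}\|\le3\delta\Lambda+2\varepsilon. \tag{19}
$$

*Step 2: the commands.* Define

$$
r_k=\sum_{\substack{l<k\\ l\text{ open}}}(\sigma+L_l+\Theta N_l),\qquad d_k=\sum_{l\le k}(\theta_l+\sigma+L_l)+\sum_{l<k}\frac{N_l}\kappa-cN_k .
$$

The hypothesis on $\theta$ gives

$$
d_k\ge r_k+\sigma+L_k. \tag{20}
$$

We prove by induction on $k$ that CAV $k$ knows $b_q$ at time $q\Lambda+r_k$. This is true for $k=1$. Assume it for $k$.

Let $\chi$ equal $1$ on $[0,1)$, $-1$ on $[1,2)$ and $0$ elsewhere. CAV $k$ drives with the speed deviation $F^{N_k}\Phi(L_ks)w_k$, where

$$
w_k(t)=w(t-d_k)+4\varepsilon\sum_qb_q\,\chi\!\left(\frac{t-q\Lambda-r_k-\sigma}{L_k}\right). \tag{21}
$$

Its input at time $t$ is the derivative of this speed at time $t+\sigma$. By (20), that derivative depends only on symbols known at time $t$. The pulses do not overlap, so $\|w_k\|\le\delta+4\varepsilon$.

*Step 3: no saturation.* Consider the solution of the linear equations in segment $k$. By (15), all speed deviations are at most $\delta+4\varepsilon+C/K^2$. All accelerations, and all speed differences between neighbors in the segment, are at most $C/K$. Equation (3) then gives $|\kappa\tilde h-\tilde v|\le C/K$ for every HV.

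For large $K$, both $|\tilde v|$ and $\kappa|\tilde h|$ are below $\delta+5\varepsilon$, and the acceleration limits hold. By (12), the linear solution solves the nonlinear equations, and the segment is unsaturated.

*Step 4: passing on the symbols.* If segment $k$ is enclosed, then $r_{k+1}=r_k$ and the symbols are sent by radio.

If it is open, CAV $k+1$ measures the speed deviation of its predecessor at time $q\Lambda+r_{k+1}$. By (15), the result is a known weighted mean of $w_k$ over

$$
[\,q\Lambda+r_k+\sigma,\ q\Lambda+r_k+\sigma+L_k\,],
$$

up to an error of $\varepsilon+C/K^2$. Fix $K$ so that Step 3 applies and this error is below $2\varepsilon$.

On this interval the pulse term of (21) equals $4\varepsilon b_q$. By (20), the other term involves only earlier symbols, so it can be subtracted. Rounding to a multiple of $4\varepsilon$ recovers $b_q$ exactly, which completes the induction. Equilibrium readings produce zero symbols and zero inputs, so these laws are controllers in the sense of Section II.

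*Step 5: no collision.* Each pulse has zero integral. Hence, by (15), vehicle $i$ of segment $k$ satisfies

$$
|y(t)-W(t-d_k-cN_k-i/\kappa)|\le CL_k .
$$

In this formula the delay of CAV $k$ exceeds that of its predecessor by $\theta_k+\sigma+L_k$. For $k=1$ the predecessor has zero delay, by (19). With $L_0=\Lambda$, the choice

$$
h_k^*=h_{\rm st}+\delta\theta_k+C(L_{k-1}+L_k)
$$

therefore keeps every CAV headway at least $h_{\rm st}$. Since $\sum_{k=0}^mL_k\le3K\sqrt{mn}$ and $m\le\sqrt{mn}$, part (b) follows. ∎

*Proof of (13).* For the lower bound, apply (a) with $n_{\rm sat}=0$ to a lead vehicle that brakes at rate $a_{\min}$, so that $z_0=\delta^2/(2a_{\min})$. For the upper bound, apply (b) with $\theta_1=\max_kD_k\ge0$ and all other $\theta_k=0$. Add the HV headways, divide by $n$, and use $\sqrt{mn}/n=\sqrt p\ge p$. ∎

## IV. Results

The numerical values below use the parameters of [1]: $\alpha=0.1$, $\beta=0.6$, $\kappa=0.7$, $\tau=0.8$ and $\sigma=0.6$. Numerical quadrature of (1) gives $c\approx0.136$ s and $\Theta\approx1.56$ s. The proofs do not rely on these values.

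### A. Critical Penetration for Pairs and Networks

Consider an infinite fleet in which each vehicle is a CAV independently with probability $p\in(0,1)$. Then the $N_k$ are independent, with $\Pr(N_k=i)=p(1-p)^i$. Let every CAV have the same time gap $\theta>\sigma$, and let a link span at most $R$ HVs. Define

$$
Q=\sum_{i=1}^Rp(1-p)^i,\qquad M=\sum_{i=1}^Ri\,p(1-p)^i .
$$

We compare three grouping rules:

- With *no connectivity*, every segment is open.
- With *pairs*, formed from the front as in [1], segment $k$ is enclosed if $1\le N_k\le R$ and segment $k-1$ is not enclosed.
- With *networks*, every segment with $N_k\le R$ is enclosed.

Let $\rho$ be the limiting fraction of enclosed segments, and let $\mu=\lim_kB_k/k$. Their values are listed in Table I. Set

$$
\Delta(p)=\theta-\sigma(1-\rho)+\Theta\mu-c\,\frac{1-p}p. \tag{22}
$$

**Corollary 1.** The following statements hold almost surely for the linearized fleet.

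(a) If $\Delta(p)>0$, the design (10) with small $\lambda$ has gain at most one from the lead to all but finitely many vehicles.

(b) If $\Delta(p)<0$, consider any linear design whose groups are head-to-tail string stable, that is, $\|T_l\|\le1$ for the last CAV of each group. Then $\|G_k\|$ grows at least exponentially in $k$ along the open segments.

*Proof.* For pairs, the indicator of being enclosed is a Markov chain. It moves from $0$ to $1$ with probability $Q$, and from $1$ to $0$ surely. Its ergodic theorem gives $\rho=Q/(1+Q)$ and $\mu=(1-\rho)M$. The other entries of Table I follow from the law of large numbers. In all cases

$$
\frac{g_k}k\to1-\rho,\qquad \frac{A_k}k\to\frac{1-p}p-\mu>0,\qquad \frac{k\theta-\sigma g_k-D_k}k\to\Delta(p).
$$

If $\Delta>0$, take $0<\lambda<\min\{\Delta,\theta-\sigma\}$. Then (11) is positive for all large $k$.

If $\Delta<0$, choose $r>0$ with $(c-c_r)(1-p)/p<|\Delta|$. Then (9) fails for all large $k$, so $\|G_k\|>e^{rA_k}$ for all large open $k$. ∎

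**Table I.** Grouping rules, and the numerical root of (22) for $\theta=1/0.6$ s and $R=7$.

| Rule | $\rho$ | $\mu$ | Critical penetration |
|---|---|---|---|
| No connectivity | $0$ | $0$ | 11.3% |
| Pairs | $Q/(1+Q)$ | $M/(1+Q)$ | 5.1% |
| Networks | $p+Q$ | $M$ | 4.6% |

Without connectivity the root is $p=c/(\theta-\sigma+c)$. For these drivers, pairing more than halves the best achievable critical penetration, while full networks gain only another half of a percentage point.

The values 30% and 10% in [1] come from nonlinear simulations of one maneuver, so the comparison with them is only indicative.

### B. Compactness of Smooth Traffic at Low Penetration

Consider fleets with $p\to0$ in which a fraction $f$ of the HVs is enclosed. Suppose these HVs are spread evenly, in the sense that $\max_k|B_k-f(A_k+B_k)|=o(n)$. Then $D_k=(c-\Theta f)(A_k+B_k)+o(n)$ uniformly in $k$. Since $D_1\ge0$, Theorem 2 gives

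$$
\bar h_{\min}\ \longrightarrow\ h_{\rm h}^*+\delta\max\{c-\Theta f,\,0\}. \tag{23}
$$

Without connectivity, smooth traffic thus costs $\delta c$ meters per vehicle. To leading order, many sparse automated vehicles need the same total extra headway as a single one leading the entire fleet.

With connectivity, the grouping matters only through $f$, and the cost vanishes exactly when $f\ge c/\Theta$. For the drivers above this fraction is 8.7%. Equally spaced CAVs that form pairs have $f=1/2$, so pairs remove the whole cost whenever $c\le1/\kappa$. Keeping $f$ positive as $p\to0$ requires a link range of order $1/p$ vehicles or more.

Inequality (14) also describes what happens below the limit. Suppose the CAV headways total at most $n\,(\delta(c-\Theta f)-a)$, with $a>0$ fixed. Then any fixed slowdown by $\delta$, however gentle, leads under suitable errors either to a collision or to

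$$
\frac{n_{\rm sat}}n\ge\frac a{h_{\rm h}^*+\delta c}-o(1).
$$

No collision-free controller can confine the saturation to segments that hold a vanishing share of the fleet.

## V. Conclusions

For identical string unstable drivers, the trade-off between penetration, connectivity and compactness reduces to the partial sums (7). The law is exact for non-amplifying linear designs. For a piecewise linear range policy and any fixed sensor error bound satisfying (12), it holds to leading order for all causal controllers. In both settings the tail-to-head link does not improve the limit, although it may still help low-order controllers.

Theorem 1 covers the quadratic range policy of [1] through linearization, but Theorem 2 does not cover it. The constant in Theorem 2 is not optimized, and its digital controller serves to prove sharpness rather than as a practical design. Uncertain drivers, and perturbations generated by the drivers themselves, remain to be studied.

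## Appendix

### Proof of Lemma 1

(i) Write $H=e^{-s\tau}(\beta s+\xi)/\big(s^2+(\eta s+\xi)e^{-s\tau}\big)$. The loop $(\eta s+\xi)e^{-s\tau}/s^2$ has the single gain crossover frequency $\Omega$, and its phase margin is positive by (4). By the Nyquist criterion, the denominator has no zero in $\operatorname{Re}s\ge0$. There it equals $s^2+O(|s|)$ for large $|s|$, and its derivative is $O(|s|)$. This gives (i).

(ii) For $\omega>0$, the sign of $1-|H(\mathrm j\omega)|^2$ is that of

$$
P(\omega)=\omega^2-2\eta\omega\sin\omega\tau-2\xi\cos\omega\tau+\eta^2-\beta^2 .
$$

We have $P(0)=\alpha(\alpha+2\beta-2\kappa)<0$. Condition (4) also implies $\xi\tau<\eta$ and $\Omega\tau<\pi/2$. Hence

$$
\frac{\mathrm dP}{\mathrm d(\omega^2)}=1-\tau(\eta-\xi\tau)\frac{\sin\omega\tau}{\omega\tau}-\eta\tau\cos\omega\tau
$$

is strictly increasing on $(0,\pi/\tau]$, so $P$ is strictly convex in $\omega^2$ there.

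For $\omega\ge\pi/\tau>2\Omega$ we have $|\xi+\mathrm j\beta\omega|\le|\xi+\mathrm j\eta\omega|\le\omega\Omega<\omega^2/2$, and therefore $|H(\mathrm j\omega)|<1$. So $P$ has exactly one positive zero, and it is simple.

(iii) The function $\log|F|$ is the Poisson integral of $-\max\{\log|H|,0\}$, which gives the statements on $|F|$. These boundary data are Lipschitz and compactly supported. Thus $\log F$ extends continuously to the axis, where its imaginary part is a Hilbert transform of the data. The Hilbert transform is bounded on $L^2$ and commutes with differentiation, which gives the stated regularity.

Since $|FH|=1$ on the axis for $|\omega|<\omega_c$, the reflection principle extends $FH$, and hence $F$, analytically to a neighborhood of $0$. For $x>0$ the value $F(x)$ is positive, and (5) shows that $-x^{-1}\log F(x)\to c$ as $x\downarrow0$. Hence $F(0)=1$ and $F'(0)=-c$.

(iv) Let $\ell(\omega)=-\log|H(\mathrm j\omega)|$ for $\omega\ge\omega_c$. By (i), $\log|e^{s\tau}H|$ is the Poisson integral of its boundary values. Therefore $-\log|(FH)(x+\mathrm j\nu)|=x\big(\tau+I(x,\nu)\big)$, where

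$$
I(x,\nu)=\frac1\pi\int_{\omega_c}^\infty\ell(\omega)\left[\frac1{x^2+(\omega-\nu)^2}+\frac1{x^2+(\omega+\nu)^2}\right]\mathrm d\omega .
$$

Since $(FH)'(0)=-\Theta$, we have $\tau+I(0,0)=\Theta$. By symmetry, assume $\nu\ge0$.

If $\nu\le\omega_c-x$, we use that $d\mapsto1/(x^2+d^2)$ is convex for $d\ge x$. This gives $I(x,\nu)\ge I(x,0)\ge I(0,0)-Cx^2$.

If $\nu>\omega_c-x$, we use that $\ell(\omega)\ge a\min\{\omega-\omega_c,1\}$ for some $a>0$, by (i) and (ii). Keeping only $\omega=\nu+d$ with $2x\le d\le1$ gives

$$
I(x,\nu)\ge\frac a\pi\int_{2x}^1\frac{d-x}{x^2+d^2}\,\mathrm dd\ge\frac{2a}{5\pi}\log\frac1{2x}.
$$

This exceeds $I(0,0)$ for small $x$, so (6) holds in both cases. ∎

### Proof of Lemma 2

We use a standard device from the stability theory of difference schemes [18]. By the Cauchy–Schwarz and Plancherel theorems, a kernel with Fourier transform $E$ has $L^1$ norm at most $C(\|E\|_2+\|E'\|_2)$. Its $L^1$ norm is unchanged by time shifts and by rescaling the frequency. The transfer functions below belong to the Hardy space $H^2$, so their kernels are causal.

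Define

$$
J(\omega)=F(\mathrm j\omega)^NH(\mathrm j\omega)^ie^{\mathrm j\omega(cN+i/\kappa)}-1 .
$$

By Lemma 1(iii), $|1+J|\le1$. Also $1+J=\exp(N\psi_F+i\psi_H)$, where

$$
\psi_F=\log F(\mathrm j\omega)+\mathrm jc\omega,\qquad \psi_H=\log H(\mathrm j\omega)+\mathrm j\omega/\kappa .
$$

Both functions are analytic at zero and vanish there to second order. Furthermore, $\psi_H'$ is bounded, and $\psi_F'$ is a constant plus an $L^2$ function. Consequently,

$$
|J(\omega)|\le CN\omega^2,\qquad |J'(\omega)|\le N\big(C|\omega|+\psi(\omega)\big), \tag{24}
$$

with a fixed $\psi\in L^2$ that vanishes on some interval $|\omega|<\omega_0$.

After a time shift and rescaling, the map $w\mapsto e$ has the transform $E(\nu)=\Phi(\mathrm j\nu)J(\nu/L)$. The function $\Phi(\mathrm j\nu)$ and its derivative decay faster than any power. In particular,

$$
\|\Phi(\mathrm j\nu)\psi(\nu/L)\|_2\le\sqrt L\,\|\psi\|_2\sup_{|\nu|\ge L\omega_0}|\Phi(\mathrm j\nu)|\le C/L .
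$$

Together with (24), this gives $\|E\|_2+\|E'\|_2\le CN/L^2$ and proves the first estimate in (15).

The same bound holds for $E(\nu)/\nu$, because (24) supplies the required powers of $\nu$ near zero. The map $w\mapsto\int_0^te$ has the rescaled transform $LE(\nu)/(\mathrm j\nu)$, which proves the second estimate.

The bound also holds for $\nu E(\nu)$, so $\|\dot e\|\le CNL^{-3}\|w\|$. Since $\|\dot{\bar w}\|\le C\|w\|/L$, the third estimate follows.

For (16), let $N\ge1$ and $L=\sqrt{N+1}$. Apply the second estimate once with $(w,i)=(\tilde v_N,0)$ and once with $(w,i)=(\tilde v_0,N)$. Both signals are bounded by $v_{\max}$, and both produce the same $\zeta$. Smoothing by $\Phi(Ls)$ changes a position deviation by at most $Lv_{\max}$. Hence $|y_N(t-cN)-y_0(t-cN-N/\kappa)|\le C\sqrt N$ for all $t$. ∎

### Proof of Lemma 3

Take $t_0=0$. For $N$ below any fixed bound, the claim holds by choosing $C$ so large that $\Theta N-C\sqrt N\le0$. We may thus assume $N\ge2$ and $x:=N^{-1/3}\le x_0$.

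Let $U$ and $Y=H^NU$ be the Laplace transforms of $\tilde v_0$ and $\tilde v_N$. Both are bounded by $v_{\max}/\operatorname{Re}s$. Consider

$$
Z(s)=\frac{Y(s+1/N)}{(FH)(s)^N}=U(s+1/N)\left(\frac{H(s+1/N)}{H(s)}\right)^NF(s)^{-N}.
$$

The middle factor is bounded by $\exp\|H'/H\|$. So $Z$ is bounded and analytic in $\operatorname{Re}s>0$, and continuous up to the axis.

On the axis, for $|\omega|\le\omega_c$ we have $|FH|=1$, and the first expression gives $|Z|\le CN$. For $|\omega|\ge\omega_c$ we have $|F|=1$, and the second expression gives the same bound. By the maximum principle for bounded analytic functions, $|Z|\le CN$ in the whole half-plane.

Now invert the Laplace transform along $\operatorname{Re}s=x+1/N$. Bound $N-2$ factors $FH$ by (6). Bound the other two by $|H|^2$, which is integrable along vertical lines, uniformly in $x$. Since $Nx^3=1$,

$$
|\tilde v_N(t)|\le CN\exp\big(t/N+x(t-\Theta N)\big).
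$$

For $0\le t\le\Theta N-C_0\sqrt N$, this estimate and its time integral give

$$
|\tilde v_N(t)|+|y_N(t)|\le CN^2\exp\big(-C_0N^{1/6}\big).
$$

For large $C_0$, the right-hand side is at most $\varepsilon$ for every $N$. ∎
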